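# A Short Proof of Verifier Convergence in Continuous Multi-Stage Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pieroth, Kohring, and Bichler (2023) introduced a verifier for approximate equilibria in multi-stage games with continuous signals and actions. Their main theorem says that, in the limit of many samples and fine grids, its output bounds a player's gain from any pure Lipschitz deviation. We give a short proof from two elementary lemmas. The first identifies the verifier's estimate with a maximum of finitely many sample means. The second compares two strategies through a telescoping sum. The argument needs no conditional utilities, no distances between outcome distributions, and no transport duality. It also gives more under the same hypotheses: the output converges to the exact utility loss over all measurable mixed deviations.

**Key words:** Nash equilibrium, equilibrium verification, multi-stage games, discretization

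## 1. Introduction

Sequential auctions, elimination contests, and leader-follower pricing are commonly modeled as multi-stage games with a continuum of signals and actions. Few of these models can be solved by hand, so candidate equilibria are often computed. To judge a candidate, one needs to know how much a player could gain by deviating. This gain is a supremum over a function space, and the expectations in it can usually only be sampled.

Pieroth, Kohring, and Bichler (2023), henceforth PKB, estimate it by restricting the deviating player to step functions, simulating the game, and running backward induction on the data. Their Theorem 5.1, stated formally in their Appendix C, justifies this procedure. Its proof uses nine auxiliary lemmas. Three treat counterfactual conditional utilities and their estimates. The other six round a strategy to the grid and follow the resulting error through the game in the Wasserstein distance. This part also calls on optimal couplings, Kantorovich–Rubinstein duality, and the metrization of weak convergence.

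### 1.1. Contributions

Our main contribution is a simpler proof of both halves of this theorem.

For the simulation error, we analyze backward induction on the sample itself. It maximizes the empirical utility exactly (Lemma 5.1). The law of large numbers is then needed only for finitely many ordinary averages. There is no second backward induction with exact expectations, and no conditioning on grid cells.

For the discretization error, we fix one Lipschitz strategy and work with its continuation utilities. They are continuous on compact sets and do not depend on the grid. A telescoping identity (Lemma 5.2) reduces the claim to their uniform continuity.

A second use of the same identity shows that pure Lipschitz strategies come arbitrarily close to the best-response utility. This proves that the limit over grids exists and turns PKB's inequalities into equalities.

## 2. Related Work

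The tools in our proof are known from game theory, stochastic control, and reinforcement learning. What we add is their combination in the analysis of this verifier.

### 2.1. Verifying equilibrium

The verifier and its convergence theorem are due to PKB, and we know of no proof other than theirs. Our numbering and comparisons refer to their arXiv version. Bosshard et al. (2020) and Pieroth and Sandholm (2024) verify equilibria of single-stage auctions, the latter with finite-sample bounds for an empirical maximum over a grid. Thoma et al. (2023) bound the utility loss in sequential auctions by a sum of one-stage losses. These three works rely on the structure of auctions and do not cover general multi-stage games.

### 2.2. Quantization in stochastic control

The closest approximation result is that of Saldi et al. (2017, Proposition 1 and Theorem 4). For static teams, they pass from measurable policies to continuous ones and then to quantized ones, and we follow the same order. They treat dynamic teams by static reduction. That method requires signals with densities relative to a fixed measure, which fails when a signal reveals a continuous action exactly. Lemma 5.2(a) is an instance of the textbook fact that weakly continuous kernels preserve continuity (Bertsekas and Shreve 1978, Chapter 7). We include a proof.

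### 2.3. Policy search

PKB's simulations are trajectory trees in the sense of Kearns et al. (1999), who observed that one such tree gives an unbiased evaluation of every policy. Lemma 5.1 applies the usual one-stage deviation argument to these trees. Lemma 5.2(b) is the finite-horizon form of the performance difference lemma (Kakade and Langford 2002). The argument in Appendix A is related to the analysis of backward policy search by Bagnell et al. (2003).

## 3. The Model

We use the framework of Myerson and Reny (2020), as PKB do. All maps are Borel measurable, and $|\cdot|$ is the maximum norm.

### 3.1. Continuous Multi-Stage Games

A game $\Gamma$ has players $1,\dots,N$, nature (index $0$), and stages $1,\dots,T$. The action set of $j$ in stage $t$ is $\mathcal A_{jt}$. The set $H_t$ of histories consists of the action profiles of all stages before $t$. Thus $H_1=\{\emptyset\}$, and $H_{T+1}$ is the set of outcomes.

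At a history $h\in H_t$, nature draws its action from $p_t(\cdot\mid h)$. Player $j$ sees the signal $\sigma_{jt}(h)\in S_{jt}$ and draws an action from a transition probability $\beta_{jt}(\cdot\mid\sigma_{jt}(h))$. These draws are independent given $h$. Player $j$ has a utility function $u_j:H_{T+1}\to\mathbb R$, whose expectation under the profile $\beta$ is $\tilde u_j(\beta)$. The game has perfect recall: a player's current signal determines that player's earlier signals and actions.

Let $\Sigma_j$ be the set of all strategies of player $j$. The subset $\Sigma_j^{\mathrm{Lip}}$ contains those that are Lipschitz in the signal for the Wasserstein distance
$$d_W(\mu,\nu)=\inf\{\mathbb E|Z-Z'| : Z\sim\mu,\ Z'\sim\nu\}.$$
Its pure members form $\Sigma_j^{\mathrm{Lip,p}}$. They are tuples of Lipschitz maps $S_{jt}\to\mathcal A_{jt}$.

### 3.2. Utility Loss

Fix a player $i$ and a profile $\beta$. We write $X_t,S_t,\sigma_t,u$ for $\mathcal A_{it},S_{it},\sigma_{it},u_i$. A history in $H_{t+1}$ is a triple $(h,x,y)$, where $h\in H_t$, $x\in X_t$, and $y$ collects the actions of nature and the opponents. Given $h$ and $x$, the law of $y$ is
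$$q_t(\cdot\mid h)=p_t(\cdot\mid h)\otimes\bigotimes_{j\ne i}\beta_{jt}(\cdot\mid\sigma_{jt}(h)).$$

For $\alpha\in\Sigma_i$, let $U(\alpha)=\tilde u_i(\alpha,\beta_{-i})$, and let $\mathbb E_\alpha$ be the expectation over a play of $(\alpha,\beta_{-i})$. In such a play, $h_t$ is the history before stage $t$, $s_t=\sigma_t(h_t)$ is the signal of $i$, and $x_t$ is the action of $i$. Put
$$v=\sup_{\alpha\in\Sigma_i}U(\alpha),\qquad v^{\mathrm{Lip}}=\sup_{\alpha\in\Sigma_i^{\mathrm{Lip,p}}}U(\alpha).$$
The utility loss and its restriction to pure Lipschitz deviations are
$$\tilde\ell_i(\beta)=v-\tilde u_i(\beta),\qquad \tilde\ell_i^{\mathrm{Lip,p}}(\beta)=v^{\mathrm{Lip}}-\tilde u_i(\beta).$$

## 4. Verification Procedure

We work under PKB's two assumptions on the game.

**Assumption 4.1.** Every action set and every signal set is a box, that is, a finite product of compact intervals.

**Assumption 4.2.** Every signal function $\sigma_{jt}$ is Lipschitz, and every map $h\mapsto p_t(\cdot\mid h)$ is Lipschitz for $d_W$.

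**Theorem 4.1 (informal).** *If, in addition, $u_i$ is continuous and the opponents' strategies are Lipschitz, then the verifier's output tends to the utility loss of player $i$ as first the sample size and then the precision grow.*

We now describe the verifier. The formal statement is Theorem 5.1.

### 4.1. Step Functions

For each precision $D$, the set $S_t$ is partitioned into finitely many cells, and a finite set $X_t^D\subset X_t$ of grid actions is given. Cells have diameter at most $\delta_D$, every action is within $\delta_D$ of a grid action, and $\delta_D\to0$. PKB's regular grids with $2^D$ points per coordinate are of this kind. A step strategy $\alpha$ assigns a grid action $\alpha_t(C)$ to each cell $C$ of each stage $t$. These strategies form a finite set $\Sigma_i^D$, and we put
$$v^D=\max_{\alpha\in\Sigma_i^D}U(\alpha).$$

PKB's construction arranges the cells in a finite decision tree. Written out, this means the following.

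> **Tree property.** Take two histories in $H_t$ in which $i$ has used only grid actions. If their signals lie in the same cell, then at every earlier stage their signals lie in the same cell and $i$ takes the same action.

PKB state this convention for the actions and use it for the cells in their Lemma C.1. It can be arranged by appending the player's earlier signals and actions, with their grids, to the current signal. By perfect recall, this adds no information. Appendix A shows that the claim about the simulation error requires the convention, and that the bound on the utility loss holds even without it.

### 4.2. Simulation and Backward Induction

The verifier draws $M$ independent sample trees, each rooted at the empty history. A node $h\in H_t$ has one child $hx=(h,x,y)$ for every $x\in X_t^D$, where $y$ is drawn from $q_t(\cdot\mid h)$ with fresh randomness in each stage. Siblings may share this draw.

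For $\alpha\in\Sigma_i^D$, let $R(h,\alpha)$ be the utility at the leaf reached by following $\alpha$ from the node $h$. Let $\hat U(\alpha)$ be the average of $R(\cdot,\alpha)$ over the $M$ roots. The path of a fixed $\alpha$ through a tree is a play of $(\alpha,\beta_{-i})$. Hence $\hat U(\alpha)$ is an average of $M$ bounded i.i.d. variables with mean $U(\alpha)$.

For a cell $C$ of stage $t$, let $\mathcal H(C)$ be the set of stage-$t$ nodes, in all trees, whose signal lies in $C$. For $t=T,\dots,1$, the verifier chooses
$$b_t(C)\in\operatorname*{arg\,max}_{x\in X_t^D}\ \sum_{h\in\mathcal H(C)}R(hx,b). \tag{1}$$
The right side involves only $b_{t+1},\dots,b_T$. PKB divide each nonempty sum by $|\mathcal H(C)|$, which leaves the maximizers unchanged.

The estimated best-response utility is $\hat U(b)$, which PKB denote by $\hat u_i^{\mathrm{ver},D}$. Let $\hat u_i(\beta)$ be the average utility in $M$ independent plays of $\beta$. The output, the discretization error, and the simulation error are
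$$\ell_i^{\mathrm{ver}}(\beta)=\hat U(b)-\hat u_i(\beta),\qquad \varepsilon_D=v^{\mathrm{Lip}}-v^D,\qquad \varepsilon_M=v^D-\hat U(b).$$

## 5. Proof of Verifier Convergence

Throughout this section, Assumptions 4.1 and 4.2 hold, $u$ is continuous, and $\beta_{-i}\in\Sigma_{-i}^{\mathrm{Lip}}$. We prove one lemma for each error.

**Lemma 5.1.** *For every sample, $\hat U(b)=\max_{\alpha\in\Sigma_i^D}\hat U(\alpha)$.*

*Proof.* Let $\alpha\in\Sigma_i^D$ agree with $b$ after stage $t$. Whether $\alpha$ reaches a given stage-$t$ node depends only on the cells and the actions of $i$ on the way to it. By the tree property, $\alpha$ therefore reaches either all nodes of $\mathcal H(C)$ or none. Summing over the stage-$t$ cells that it reaches gives
$$M\,\hat U(\alpha)=\sum_{C\text{ reached}}\ \sum_{h\in\mathcal H(C)}R\big(h\,\alpha_t(C),b\big).$$
Replacing $\alpha_t$ by $b_t$ does not change which of these cells are reached, and by (1) it maximizes every inner sum. Starting from any step strategy and making this replacement for $t=T,\dots,1$, we arrive at $b$ without lowering $\hat U$. ∎

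For a pure strategy $\gamma$, define its continuation utilities by $V_{T+1}=u$ and
$$Q_t(h,x)=\int V_{t+1}(h,x,y)\,q_t(dy\mid h),\qquad V_t(h)=Q_t\big(h,\gamma_t(\sigma_t(h))\big).$$
The function $Q_t$ depends on $\gamma$ only through $\gamma_{t+1},\dots,\gamma_T$.

**Lemma 5.2.** *(a) If $\gamma_{t+1},\dots,\gamma_T$ are continuous, then $Q_t$ is continuous.*

*(b) For every $\alpha\in\Sigma_i$,*
$$U(\alpha)-U(\gamma)=\sum_{t=1}^T\mathbb E_\alpha\big[Q_t(h_t,x_t)-Q_t(h_t,\gamma_t(s_t))\big]. \tag{2}$$

*Proof.* (a) The definition of $d_W$ gives $|\int f\,d\mu-\int f\,d\nu|\le L\,d_W(\mu,\nu)$ for every $L$-Lipschitz $f$. So the moments of each factor of $q_t(\cdot\mid h)$ are continuous in $h$. The moments of $q_t(\cdot\mid h)$ are products of these. Hence
$$(h,x)\mapsto\int F(h,x,y)\,q_t(dy\mid h)$$
is continuous for every polynomial $F$. By the Weierstrass approximation theorem, the same holds for every continuous $F$ on the box $H_{t+1}$. Thus $Q_t$ is continuous when $V_{t+1}$ is, and $V_t$ is continuous when $Q_t$ and $\gamma_t$ are. The claim follows by backward induction from $V_{T+1}=u$.

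(b) The $t$-th term equals $\mathbb E_\alpha V_{t+1}(h_{t+1})-\mathbb E_\alpha V_t(h_t)$, so the sum is $U(\alpha)-V_1(\emptyset)$. For $\alpha=\gamma$ every term vanishes, which shows $V_1(\emptyset)=U(\gamma)$. ∎

The last step of the proof uses two standard facts about boxes $S$ and $X$.

- **(F1)** For every transition probability $\kappa$ from $S$ to $X$, there is a Borel map $f:S\times[0,1]\to X$ such that, for each $s$, the law of $f(s,\xi)$ with $\xi$ uniform is $\kappa(\cdot\mid s)$ (Kallenberg 2002, Lemma 3.22).
- **(F2)** For every Borel probability measure $\nu$ on $S$, every Borel map $S\to X$ is a $\nu$-almost everywhere limit of Lipschitz maps $S\to X$. Indeed, continuous functions are dense in $L^1(\nu)$ (Rudin 1987, Theorem 3.14), and hence so are polynomials. Take an almost everywhere convergent subsequence and clip each coordinate to its interval in $X$.

### 5.1. Proof of Theorem 4.1

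**Theorem 5.1.** *Let $\Gamma$ satisfy Assumptions 4.1 and 4.2, and let $u_i$ be continuous. Let $\beta_{-i}\in\Sigma_{-i}^{\mathrm{Lip}}$ and $\beta_i\in\Sigma_i$. Then*
$$\lim_{D\to\infty}\varepsilon_D=0,\qquad\text{and}\qquad\lim_{M\to\infty}\varepsilon_M=0\ \text{ almost surely for every }D.$$
*Moreover, almost surely,*
$$\lim_{D\to\infty}\lim_{M\to\infty}\ell_i^{\mathrm{ver}}(\beta)=\tilde\ell_i^{\mathrm{Lip,p}}(\beta)=\tilde\ell_i(\beta).$$

This contains PKB's theorem, which asserts $\lim_D\varepsilon_D\le0$, the same limit for $\varepsilon_M$, and that the double limit is at least $\tilde\ell_i^{\mathrm{Lip,p}}(\beta)$.

*Proof.* **Step 1: simulation.** Fix $D$. The set $\Sigma_i^D$ is finite, so Lemma 5.1 and the strong law of large numbers give
$$|\varepsilon_M|\le\max_{\alpha\in\Sigma_i^D}|U(\alpha)-\hat U(\alpha)|\longrightarrow0\quad\text{almost surely.}$$
The strong law also gives $\hat u_i(\beta)\to\tilde u_i(\beta)$. Since there are countably many $D$, almost surely
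$$\lim_{M\to\infty}\ell_i^{\mathrm{ver}}(\beta)=v^D-\tilde u_i(\beta)\quad\text{for all }D. \tag{3}$$

**Step 2: discretization.** Let $\gamma$ be pure and $K$-Lipschitz. Choose a point $s_C$ in each cell $C$, and let $\gamma_t^D(C)$ be a grid action nearest to $\gamma_t(s_C)$. Then $|\gamma_t^D-\gamma_t|\le(K+1)\delta_D$ everywhere. By Lemma 5.2(a) and compactness, the functions $Q_t$ of $\gamma$ have a common modulus of continuity $\omega$, with $\omega(r)\to0$ as $r\to0$. Identity (2) with $\alpha=\gamma^D$ yields
$$v^D\ge U(\gamma^D)\ge U(\gamma)-T\,\omega\big((K+1)\delta_D\big).$$
As $\gamma$ was arbitrary, $\liminf_D v^D\ge v^{\mathrm{Lip}}$.

**Step 3: the limit.** We show $v^{\mathrm{Lip}}=v$. Fix $\alpha\in\Sigma_i$ and $\eta>0$. We choose Lipschitz maps $\gamma_T,\dots,\gamma_1$, in this order, so that each term of (2) is at most $\eta$.

Once $\gamma_{t+1},\dots,\gamma_T$ are chosen, $Q_t$ is determined and continuous. Apply (F1) to $\alpha_t$. By Fubini's theorem,
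$$\mathbb E_\alpha Q_t(h_t,x_t)=\int_0^1\mathbb E_\alpha Q_t\big(h_t,f(s_t,\xi)\big)\,d\xi.$$
So for some $\xi$, the map $g=f(\cdot,\xi)$ satisfies $\mathbb E_\alpha Q_t(h_t,g(s_t))\ge\mathbb E_\alpha Q_t(h_t,x_t)$. Apply (F2) with $\nu$ the law of $s_t$ under $\alpha$. It gives Lipschitz maps $g_n:S_t\to X_t$ with $g_n(s_t)\to g(s_t)$ almost surely. By dominated convergence, $\gamma_t=g_n$ has the required property for large $n$.

Now (2) gives $U(\gamma)\ge U(\alpha)-T\eta$, and so $v^{\mathrm{Lip}}=v$. Since $v^D\le v$ for all $D$, Step 2 implies $v^D\to v^{\mathrm{Lip}}=v$. Together with (3), this proves the theorem. ∎

For nested grids, $v^D$ is nondecreasing, and Steps 1 and 2 alone prove PKB's statement.

## 6. Conclusions

The convergence of PKB's verifier follows from exact optimization on the sample, the law of large numbers, and uniform continuity. Restricting deviations to pure Lipschitz strategies costs nothing under their hypotheses, so the verifier is a consistent estimator of the full utility loss.

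The Lipschitz conditions on the game and the opponents serve only to make signals and moments continuous. Theorem 5.1 therefore also holds when the signal functions are continuous and the kernels of nature and the opponents are weakly continuous. Like the original theorem, it does not cover discontinuous utilities, such as those of auctions for indivisible goods.

## Appendix A. Grids Without the Tree Property

This appendix is not used in the proof of Theorem 5.1. It examines rule (1) when the cells do not form a decision tree.

**Example A.1.** Nature draws $z$ uniformly from $[0,1]$. A single player observes $z$ and picks $x\in[0,1]$. The player then observes $(z/4,x)\in[0,1]^2$, picks $x'\in[0,1]$, and receives $x'(3z-2)$. The game has perfect recall and meets Assumptions 4.1 and 4.2.

Split each signal coordinate at $1/2$, and use the grid actions $\{0,1\}$. The last cell reveals $x$ but pools all values of $z$. Since $\mathbb E[3z-2]<0$, rule (1) almost surely selects $x'=0$ for all large $M$, and then $\hat U(b)=0$. However, the step strategy $x=\mathbf 1\{z\ge1/2\}$, $x'=\mathbf 1\{x\ge1/2\}$ earns $\int_{1/2}^1(3z-2)\,dz=1/8$. So $\varepsilon_M$ does not tend to zero.

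The claim for fixed $D$ thus requires the tree property. The conclusion about the utility loss does not.

**Proposition A.1.** *Keep the hypotheses of Theorem 5.1 and use regular action grids, but drop the tree property. Then, almost surely,*
$$\lim_{D\to\infty}\limsup_{M\to\infty}\big|\ell_i^{\mathrm{ver}}(\beta)-\tilde\ell_i(\beta)\big|=0.$$

*Proof.* Since $b\in\Sigma_i^D$, the strong law gives $\limsup_M\hat U(b)\le v^D\le v$. It also gives $\hat u_i(\beta)\to\tilde u_i(\beta)$. It remains to bound $\hat U(b)$ from below.

Fix $\gamma\in\Sigma_i^{\mathrm{Lip,p}}$ and $r>0$, and put $n_t=|X_t^D|$. Let $w_t(s,x)$ be $\max\{0,r-|x-\gamma_t(s)|\}$ divided by its average over $x\in X_t^D$. For large $D$, a fixed positive fraction of the regular grid lies within $r/2$ of any point of $X_t$. These averages are therefore bounded away from zero, and $w_t$ is bounded and Lipschitz uniformly in large $D$. Let $\pi$ be the strategy that plays $x\in X_t^D$ with probability $w_t(s,x)/n_t$. It plays within $r$ of $\gamma$, so (2) gives $U(\pi)\ge U(\gamma)-T\omega(r)$, with $\omega$ as in Step 2.

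For $h\in H_t$, let $\rho(h)=(s_1,x_1,\dots,x_{t-1},s_t)$ list the signals and actions of $i$, and put
$$W(h,x)=w_t(s_t,x)\prod_{\tau<t}w_\tau(s_\tau,x_\tau).$$
As $|\sigma_t(h)-\sigma_t(h')|\to0$, we have $|\rho(h)-\rho(h')|\to0$ uniformly. Otherwise, compactness and continuity would give two histories with equal signals and different lists, contradicting perfect recall. Hence there are constants $\theta_D\to0$ such that $|W(h,x)-W(h',x)|\le\theta_D$ whenever $h,h'\in\mathcal H(C)$.

Let $J_t$ be the utility of following $\pi$ through stage $t$ and $b$ afterwards, averaged over the $M$ trees and over the randomization of $\pi$. Then $J_0=\hat U(b)$, and $J_T\to U(\pi)$ almost surely by the strong law. Since $w_t(s,\cdot)$ has average one,
$$J_{t-1}-J_t=\frac1{Mn_1\cdots n_t}\sum_C\sum_{x\in X_t^D}\sum_{h\in\mathcal H(C)}W(h,x)\big[R(h\,b_t(C),b)-R(hx,b)\big].$$
In each nonempty $\mathcal H(C)$, fix a node $h_C$ and replace $W(h,x)$ by $W(h_C,x)$. Every innermost sum then becomes nonnegative by (1). There are $Mn_1\cdots n_t$ terms, so the replacement changes the right side by at most $2\|u\|_\infty\theta_D$. Summing over $t$ gives, almost surely,
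$$\liminf_{M\to\infty}\hat U(b)\ge U(\gamma)-T\omega(r)-2T\|u\|_\infty\theta_D.$$
Let $D\to\infty$, then $r\to0$, and then $U(\gamma)\to v^{\mathrm{Lip}}$, all along sequences. Step 3 does not use the grid and gives $v^{\mathrm{Lip}}=v$. This completes the proof. ∎
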